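# Purifying a continuously monitored oscillator beyond the efficiency limit with a static lattice and linear feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

When the position and momentum of a harmonic oscillator are monitored with efficiencies $\eta_x,\eta_p>0$, the steady-state purity cannot exceed $\sqrt{\max(\eta_x,\eta_p)}$. We ask whether this ceiling is imposed by the detectors or by the shape of the trap, and show that the detectors do not impose it. We add a suitable static periodic potential and a force proportional to the readouts. The mean purity of the conditional state then stays, at all late times and from every initial state, above any prescribed number smaller than an explicit $p_*$. This value is independent of the position detector, is at least $\eta_p^{1/4}$, and tends to one as the momentum measurement is weakened. Both additions are needed: feedback alone, or a trigonometric-polynomial potential alone, leaves the long-run mean purity at its harmonic value. The construction uses both detectors, assumes instantaneous feedback and no thermal bath, and requires a very fine, deep lattice and high gain.

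## 1. INTRODUCTION

Continuous monitoring gives an observer a running description of a quantum system, and the purity of that description limits what can be prepared by feedback. Real detectors lose part of their signal. For a harmonic oscillator whose position is monitored with efficiency $\eta$, the loss leaves a steady-state purity of $\sqrt\eta$ [1, 2].

Sabbagh, Movilla Miangolarra and Georgiou [3], extending [4], studied an oscillator whose position and momentum are monitored together. They showed that the steady-state purity lies between $\sqrt{\eta_x}$ and $\sqrt{\eta_p}$ for all measurement strengths. With Jordan, they later proved that for Gaussian states, in the absence of a bath, the same interval confines the long-run purity when the measured quadratures are rotated arbitrarily in time [5, Proposition 1]. No parameter of the Hamiltonian appears in these bounds, so they look like limits of the detectors. In this letter we ask whether a different static potential can do better with the same detectors.

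It can. Let $m$ be the mass, $k_p$ the strength of the momentum measurement, and $u=\hbar mk_p/2$. We prove that a periodic corrugation of the trap, together with constant-gain force feedback, sustains any mean purity below $p_*$, where

$$
p_*^2=\frac{\sqrt{1+\eta_pu^2}+\eta_pu}{\sqrt{1+\eta_pu^2}+u}. \tag{1}
$$

Once the strengths are also chosen, as in [3], the supremum of the sustainable purities is therefore one, for all positive efficiencies.

The mechanism uses the momentum detector of [3]. Its back-action lets a fine lattice scatter the particle by large momentum quanta, and even a poor detector registers such a jump almost without error. If the lattice has an envelope, each jump reveals where the particle is. The jumps then act as an ideal position measurement. Feedback keeps the particle slow enough for the scattering to continue.

Several ingredients have precedents. Amplification ahead of a lossy detector was proposed in [6]. Linear amplification inside the monitored oscillator does not help here, since every quadratic Hamiltonian obeys the bound of [3]. Transitions induced by observation are the anti-Zeno effect [7], and scattering under momentum decoherence was studied in [8]. A finite-dimensional system can be purified despite loss by aligning it with eigenstates of the monitored observable (see [9]), but position and momentum have no eigenstates. Our expansion follows the pattern of the weak-coupling limit [10]. We know of no earlier result that sustains purity above the efficiency ceiling in this model.

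Section 2 sets up the model and a phase-space expansion. Section 3 shows that the lattice simulates an ideal detector. Section 4 derives the purity bound and shows that neither the lattice nor the feedback suffices alone.

## 2. Background and stochastic model

### 2.1 Monitoring and feedback in a corrugated trap

We set $\hbar=m=1$, write $Z=(X,P)^\top$, and denote the coordinate vectors of phase space by $e_x,e_p$. The Hamiltonian is

$$
H=\tfrac12P^2+\tfrac12\omega^2X^2+V(X),\qquad V(x)=\sum_{\xi\ne0}c_\xi e^{i\xi x},
$$

where $\omega>0$ and $V$ is a real trigonometric polynomial. The detectors have strengths $k_x,k_p>0$ and efficiencies $\eta_x,\eta_p\in(0,1]$. Put

$$
A=\begin{bmatrix}0&1\\-\omega^2&0\end{bmatrix},\qquad C=\mathrm{diag}(\eta_xk_x,\eta_pk_p),\qquad Q=\tfrac14\mathrm{diag}(k_p,k_x).
$$

As in [3], the readout is $dY=\langle Z\rangle dt+C^{-1/2}dW$, and the conditional state obeys

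$$
\begin{aligned}
d\rho={}&-i[H,\rho]dt-\tfrac{k_x}8[X,[X,\rho]]dt-\tfrac{k_p}8[P,[P,\rho]]dt\\
&+\tfrac12\sqrt{\eta_xk_x}\,\{X-\langle X\rangle,\rho\}dW^x+\tfrac12\sqrt{\eta_pk_p}\,\{P-\langle P\rangle,\rho\}dW^p .
\end{aligned}
$$

Feedback with constant gain $f\in\mathbb R^2$ applies the impulse $-f\cdot dY$, that is, the unitary $e^{-iXf\cdot dY}$, after each increment [2]. We write $M=A-e_pf^\top$, $\bar\rho_t=\mathbb E\rho_t$, and $\chi_\rho(a)=\mathrm{tr}(\rho e^{ia\cdot Z})$. Since $V$ is bounded, solutions are defined by Duhamel's formula about the linear dynamics with $V=0$.

### 2.2 The Gaussian benchmark

For $V=0$, the covariance of a Gaussian state converges to the positive solution $\Sigma_\infty$ of

$$
A\Sigma+\Sigma A^\top-\Sigma C\Sigma+Q=0. \tag{2}
$$

Multiplying by the adjugate and taking the trace gives

$$
\det\Sigma_\infty=\mathrm{tr}(Q\,\mathrm{adj}\,\Sigma_\infty)/\mathrm{tr}(C\Sigma_\infty). \tag{3}
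$$

By [3, Propositions 1 and 3], the purity $p_\infty=(4\det\Sigma_\infty)^{-1/2}$ satisfies

$$
p_\infty^2=\frac{\varrho+1}{\varrho/\eta_x+1/\eta_p},\qquad
\varrho^2=\frac{\eta_xk_xk_p/4+\eta_xk_x/(\eta_pk_p)}{\eta_pk_xk_p/4+\omega^4\eta_pk_p/(\eta_xk_x)}. \tag{4}
$$

An additional ideal position detector of strength $K$ would replace $C$ and $Q$ by

$$
C_K=C+Ke_xe_x^\top,\qquad Q_K=Q+\tfrac K4e_pe_p^\top .
$$

Let $\Sigma_K$ and $p_K$ be the resulting covariance and purity. The matrix $F=A-\Sigma_KC_K$ is Hurwitz.

We compare general states with the Gaussian state $\rho[\hat z,S]$ of mean $\hat z$ and covariance $S$, using

$$
\mathrm{tr}(\rho\,\rho[\hat z,S])=\frac1{2\pi}\int e^{-ia\cdot\hat z}\chi_\rho(a)\,e^{-a^\top Sa/2}\,da \tag{5}
$$

and

$$
\mathrm{tr}\,\rho^2\ge2\,\mathrm{tr}(\rho\,\rho[\hat z,S])-(4\det S)^{-1/2}. \tag{6}
$$

### 2.3 Phase-space expansion

Under the Wigner transform, the double commutators become diffusion, the anticommutators become multiplication, and feedback becomes a shift of momentum. For $V=0$, the unnormalized Wigner function therefore solves the Zakai equation of the classical system

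$$
dz=Az\,dt+Q^{1/2}dB-e_pf\cdot dY,\qquad dY=z\,dt+C^{-1/2}dB', \tag{7}
$$

where $B,B'$ are independent planar Brownian motions [1, 2]. We write $x_t$ for the first coordinate of $z_t$.

The map $\rho\mapsto-i[e^{i\xi X},\rho]$ acts on a Wigner function $\mathcal W$ as

$$
\mathcal W(z)\mapsto\sum_{\sigma=\pm1}(-i\sigma)\,e^{i\xi x}\,\mathcal W(z-\sigma\xi e_p/2).
$$

Let $\varphi$ be a bounded function of the record on $[0,T]$ that is unchanged when $\int_0^te^{M\tau}z_0\,d\tau$ is added to $Y_t$, for every $z_0$. Iterating Duhamel's formula gives

$$
\begin{aligned}
\mathbb E[\varphi\,\chi_{\rho_T}(a)]=\sum_{n\ge0}\sum_{\xi_j,\sigma_j}\prod_{j=1}^n(-i\sigma_jc_{\xi_j})
\int_{0<\tau_1<\dots<\tau_n<T}\chi_{\rho_0}(b)\;
\mathbf E\Big[\varphi\,e^{ia\cdot z_T+i\sum_j\xi_jx_{\tau_j}}\Big]d\tau ,
\end{aligned} \tag{8}
$$

where

$$
b=e^{M^\top T}a+\sum_j\xi_je^{M^\top\tau_j}e_x .
$$

Here $\mathbf E$ refers to (7) started at zero, with deterministic momentum kicks $\sigma_j\xi_j/2$ at the times $\tau_j$. The factor $\chi_{\rho_0}(b)$ results from integrating over the initial point. The series converges absolutely. The identity holds first for Schwartz Wigner functions, and then for all states by trace-norm continuity.

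## 3. The lattice as an ideal position detector

Throughout this section $K,s,L>0$ and $T>2$ are fixed, $\Gamma=K/s^2$, and the wavenumber $R\in(2\pi/L)\mathbb N$ is large. Constants in $O(\cdot)$ do not depend on $R$. We denote the centered Gaussian density of variance $v$ by $\mathsf n_v$.

### 3.1 Lattice, feedback and estimator

The $L$-periodic repetition of $\sqrt{\mathsf n_{s^2}}$ has Fourier coefficients

$$
g_q=L^{-1}(8\pi s^2)^{1/4}e^{-s^2q^2},\qquad q\in(2\pi/L)\mathbb Z .
$$

Put $\nu=(k_p/8+i/2)^{-1}$, define $\lambda>0$ by $\lambda^2\,\mathrm{Re}\,\nu=\Gamma L$, and take

$$
V(x)=\lambda R\cos(Rx)\sum_{|q|\le R/2}g_qe^{iqx},\qquad f=(\gamma^2-\omega^2,\,2\gamma)^\top,\qquad\gamma=R^{1/3}. \tag{9}
$$

The frequencies of $V$ are $\xi=\epsilon R+q$ with $\epsilon=\pm1$, and $c_\xi=\lambda Rg_q/2$. The closed loop satisfies

$$
e^{Mt}=e^{-\gamma t}\begin{bmatrix}1+\gamma t&t\\-\gamma^2t&1-\gamma t\end{bmatrix}. \tag{10}
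$$

It follows that $\int_0^\infty\|e^{Mt}\|dt=O(1)$, and that the covariance of $z_t$ is $O(\gamma^3)=O(R)$ uniformly in $t$.

We now construct from the record on $[0,T]$ an estimate $\hat z_T$ and a weight $\Psi\in[0,1]$. They serve only to certify purity and are not used by the controller.

**i) Remove the initial condition.** Set

$$
\tilde Y_t=Y_t-\Big(\int_0^te^{M\tau}d\tau\Big)\Big(\int_0^1e^{M\tau}d\tau\Big)^{-1}Y_1 .
$$

Every function of $\tilde Y$ has the invariance required in (8). Only increments of $\tilde Y$ on $[1,T]$ are used below.

**ii) Detect the jumps.** Divide $[1,T]$ into bins of length $w=R^{-3/2}$. Let $y_l$ be the increment of $\tilde Y^p$ over bin $l$, divided by $w$. Flag bin $l$ if $|y_{l+1}-y_{l-1}|>R/2$. Each maximal run of flagged bins defines a *click*. Its time $\hat\tau$ is the start of the run, and its sign is that of the first flagged difference. Let $D$ be the known drive: $dD=-e_pf\cdot d\tilde Y$, with an additional jump $\pm Re_p$ at each click according to its sign.

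**iii) Initialize.** With $d_t=\int_1^te^{A(t-\tau)}dD_\tau$, put

$$
\hat z_2=d_2+\int_1^2e^{A(2-t)}(d\tilde Y_t-d_t\,dt).
$$

**iv) Filter.** On $[2,T]$, solve

$$
d\hat z=A\hat z\,dt+dD+\Sigma_KC(d\tilde Y-\hat z\,dt).
$$

At each click in $(2,T)$, let $r=[\hat z^x]_L$ be the residue of $\hat z^x$ modulo $L$ in $[-L/2,L/2)$. Replace $\hat z$ by $\hat z-hr$, where $h=\Sigma_Ke_x/s^2$.

Finally, let $\Psi=\prod\psi(r/L)$ over these clicks. Here $\psi:\mathbb R\to[0,1]$ is continuous, equals one on $[-1/8,1/8]$, and vanishes outside $[-1/4,1/4]$. The quantity to be computed is

$$
\Phi_{R,L}(a)=\mathbb E\big[\Psi e^{-ia\cdot\hat z_T}\chi_{\rho_T}(a)\big],\qquad|\Phi_{R,L}(a)|\le1 .
$$

### 3.2 Two uniform bounds

Call a state $\rho$ *$R$-confined* if $|1-\chi_\rho(b)|\le R^{-1}+R^3|b|$ for all $|b|\le1$.

**Proposition 1.** *For large $R$ and every initial state, $\bar\rho_t$ is $R$-confined for all sufficiently large $t$.*

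*Proof.* Let $N_t=O(R)$ be the covariance of $z_t$. We have $\|[V(X),e^{ib\cdot Z}]\|\le\|V'\|_\infty|b|$, so Duhamel's formula gives

$$
\big|\chi_{\bar\rho_t}(b)-e^{-b^\top N_tb/2}\chi_{\rho_0}(e^{M^\top t}b)\big|\le\|V'\|_\infty|b|\int_0^\infty\|e^{M\tau}\|d\tau=O(R^2)|b| .
$$

As $t\to\infty$, $\chi_{\rho_0}(e^{M^\top t}b)\to1$ uniformly for $|b|\le1$. ∎

The potential has size $R$, so (8) has to be controlled by cancellation. The next bound supplies it, however the record is processed.

**Proposition 2.** *There is $c>0$, depending only on $A,C,Q,T$, such that for every measurable $|\varphi|\le1$,*

$$
\Big|\mathbf E\big[\varphi\,e^{ia\cdot z_T+i\sum\xi_jx_{\tau_j}}\big]\Big|\le\exp\Big(-c\sum_{j=1}^n\kappa_j^2(\tau_j-\tau_{j-1})\Big), \tag{11}
$$

*where $\kappa_j=a^x+\sum_{l\ge j}\xi_l$ and $\tau_0=0$. Consequently, for fixed $a$, the terms of (8), indexed by $(n,q_j,\epsilon_j,\sigma_j)$, have a summable majorant independent of large $R$. A term tends to zero as $R\to\infty$ unless $n$ is even and $\epsilon_{2i}=-\epsilon_{2i-1}$ for all $i$.*

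*Proof.* Let $(z^o,Y^o)$ solve (7) with the same noises, but without feedback or kicks. Then $z-z^o$ is a function of $Y$. The records $Y$ and $Y^o$ determine each other through a linear Volterra equation. Conditioning on $Y$ therefore bounds the left side of (11) by $\exp(-\frac12\mathrm{Var}(\ell\mid Y^o))$, where

$$
\ell=\int_0^Tv(t)\cdot Q^{1/2}dB_t,\qquad v(t)=e^{A^\top(T-t)}a+\sum_{\tau_j>t}\xi_je^{A^\top(\tau_j-t)}e_x .
$$

Let $\mathcal K$ be the Volterra operator on $L^2([0,T];\mathbb R^2)$ with kernel $C^{1/2}e^{A(t-\tau)}Q^{1/2}$. Gaussian conditioning gives

$$
\mathrm{Var}(\ell\mid Y^o)=\langle Q^{1/2}v,(I+\mathcal K^*\mathcal K)^{-1}Q^{1/2}v\rangle\ge\frac{\|Q^{1/2}v\|^2}{1+\|\mathcal K\|^2}.
$$

Moreover,

$$
v(t)-\int_t^TA^\top v(\tau)\,d\tau=a+\sum_{\tau_j>t}\xi_je_x .
$$

The step function on the right thus has norm at most $(1+T\|A\|)\|v\|$, which proves (11).

For every $\beta>0$, the time integral of (11) is at most

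$$
e^{\beta T}\prod_{j=1}^n(\beta+c\kappa_j^2)^{-1}.
$$

Since $|\xi_j|\ge R/2$, one of any two consecutive $|\kappa_j|$ is at least $R/4$. So is $|\kappa_n|$ when $R\ge4|a^x|$. The product is therefore at most $(16/c\beta R^2)^{\lfloor n/2\rfloor}$, with an extra factor $16/cR^2$ if $n$ is odd.

The coefficients contribute $(\lambda R/2)^n\prod g_{q_j}$, there are $4^n$ choices of signs, and $\sum g_q<\infty$. Choosing $\beta$ large gives a summable majorant. Terms of odd order are $O(1/R)$.

If $n$ is even, then $\sum_{l\ge j}\epsilon_l\ne0$ for every even $j$. Unless this sum vanishes for every odd $j$, more than $n/2$ of the $\kappa_j$ have order $R$, and the term is $O(R^{-2})$. ∎

### 3.3 The limit of a fine lattice

We first describe the limiting estimation error. Given finitely many *marks* $(t_i,\theta_i,\Delta_i)$, put $\Delta(t)=\sum_{t_i\le t}\Delta_i$ and

$$
\zeta_2=\int_1^2(t-1)e^{A(2-t)}\big(Q^{1/2}dB+e_p\,d\Delta\big)-\int_1^2e^{A(2-t)}C^{-1/2}dB'. \tag{12}
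$$

After time 2, let $\zeta$ evolve between marks by

$$
d\zeta=(A-\Sigma_KC)\zeta\,dt+Q^{1/2}dB-\Sigma_KC^{1/2}dB', \tag{13}
$$

and jump at each mark by

$$
\zeta\mapsto\zeta+e_p\Delta_i+hr_i,\qquad r_i=[\theta_i-\zeta^x]_L. \tag{14}
$$

Set $\Psi=\prod_{t_i>2}\psi(r_i/L)$. On $\theta\in[-L/2,L/2)$, define the signed measure

$$
\mathfrak m_L(d\theta,d\Delta)=\Gamma\sum_{q,q'}g_qg_{q'}e^{i(q+q')\theta}\,d\theta\;\delta_{(q-q')/2}(d\Delta). \tag{15}
$$

Its total mass is $\Gamma_L=\Gamma L\sum_qg_q^2$.

**Proposition 3.** *For every $a$ and every sequence of $R$-confined initial states, $\Phi_{R,L}(a)$ converges as $R\to\infty$ to*

$$
\Phi_L(a)=e^{-\Gamma_LT}\sum_{n\ge0}\int_{0<t_1<\dots<t_n<T}dt\int\mathfrak m_L^{\otimes n}\;\mathbf E\big[\Psi e^{ia\cdot\zeta_T}\big]. \tag{16}
$$

*Proof.* Apply (8) with $\varphi=\Psi e^{-ia\cdot\hat z_T}$. By Proposition 2, we may take the limit term by term and keep only paired terms. In such a term substitute

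$$
\tau_{2i-1}=t_i,\qquad\tau_{2i}=t_i+u_i/R^2 .
$$

The Jacobian cancels the powers of $R$ in the coefficients, and (11) dominates the integrand by $\exp(-c\sum u_i/2)$. We may thus fix all $u_i$ and distinct times $t_i\in(0,T)\setminus\{1,2\}$.

By (10), $b$ tends to zero faster than every power of $R$, so $\chi_{\rho_0}(b)\to1$. Under $\mathbf E$, the derivative of $\tilde Y-Y$ on $[1,T]$ is equally small in probability. Its effect on the steps below vanishes.

Consider one pair, with frequencies $\xi=\epsilon R+q$, $\xi'=-\epsilon R+q'$ and signs $\sigma,\sigma'$. There are two types.

- If $\sigma'=-\sigma$, the pair is *real*. Its total kick is $\sigma\epsilon R+\Delta$, where $\Delta=\sigma(q-q')/2$.
- If $\sigma'=\sigma$, the pair is *virtual*. Its total kick is $\Delta=\sigma(q+q')/2$.

*Clicks.* The centered part of each $y_l$ is Gaussian with variance $O(R^{3/2})$. Its maximum over the $O(R^{3/2})$ bins is $o(R)$ in probability. By (10), the response to an earlier kick changes by $O(R\gamma w)=o(R)$ across three bins. The temporary kick inside a virtual pair changes a bin average by $O(R^{-1}/w)=o(R)$.

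A real pair starting in bin $l$ gives $y_{l+1}-y_{l-1}=\sigma\epsilon R+o(R)$. It can flag only bins $l-1,l,l+1$, and only with this sign. Hence, with probability tending to one, the clicks correspond exactly to the real pairs after time 1. They have the correct signs, and $|\hat\tau_i-t_i|\le2w$.

*Estimation error.* Feedback cancels from the equation for $z-\hat z$. For each pair after time 1, the true kicks of order $R$, less any decoded kick, sum to zero and lie in an interval of length $O(w)$. They change the position error by $O(Rw)=o(1)$ at all times, and the momentum error by the same amount outside that interval.

Step iii) therefore yields (12) up to $o(1)$, since the value of $z_1$ cancels exactly. Between clicks, step iv) yields (13). Also $x_{\hat\tau_i}-x_{t_i}\to0$ in probability, so the update at a click is (14) with $\theta_i=[x_{t_i}]_L$. A virtual pair contributes only its small kick $\Delta$. The discontinuities of $[\cdot]_L$ are harmless because $\psi$ vanishes near them.

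*Phases.* Between the two kicks of a pair, the momentum is $\sigma\epsilon R/2+O(R^{1/2})$ in probability. Thus

$$
\xi x_{\tau_{2i-1}}+\xi'x_{\tau_{2i}}=(q+q')x_{t_i}-\frac{\sigma u_i}2-\frac{\epsilon\sqrt{k_pu_i}}2\,G_i+o(1), \tag{17}
$$

where $G_i$ is the normalized increment of $B^x$ over the gap.

Let $U$ collect the values, at the times $t_i>2$ and at $T$, of the solution of (12)–(13) without marks. This Gaussian vector does not depend on $R$, and its covariance with each $G_i$ tends to zero.

Now take a nonzero combination $\sum_j\alpha_jx_{t_j}$, and let $i$ be the last index with $\alpha_i\ne0$. Put $t_0=0$. The position-readout noise fed back during $(t_{i-1},t_i)$ contributes the variance

$$
\alpha_i^2\,\frac{(\gamma^2-\omega^2)^2}{\eta_xk_x}\int_0^{t_i-t_{i-1}}\tau^2e^{-2\gamma\tau}d\tau\sim\frac{\alpha_i^2\gamma}{4\eta_xk_x}\to\infty .
$$

All these variables are jointly Gaussian. Their characteristic functions show that, in the limit, the $\theta_i$ are uniform, the $G_i$ are standard normal, and all of them are mutually independent and independent of $U$.

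*Summation.* Averaging the exponential of (17) over $G_i$ and integrating over $u_i$ gives

$$
\int_0^\infty e^{-(k_p/8+i\sigma/2)u}\,du=:\nu_\sigma,\qquad\nu_++\nu_-=2\,\mathrm{Re}\,\nu .
$$

A pair therefore has limiting weight

$$
-\tfrac14\sigma\sigma'\lambda^2\nu_\sigma\,g_qg_{q'}e^{i(q+q')\theta}\,\frac{d\theta}L\,dt .
$$

For real pairs, sum over $\epsilon,\sigma,q,q'$, exchanging $q$ and $q'$ when $\sigma=-1$. Since $\lambda^2\mathrm{Re}\,\nu=\Gamma L$, the result is $\mathfrak m_L\,dt$.

For a virtual pair, $\theta$ occurs only in the displayed weight. Integrating over it forces $q+q'=0$, so $\Delta=0$, and the total weight is $-\Gamma_L\,dt$. Summing over all placements of virtual pairs gives $e^{-\Gamma_LT}$, and (16) follows. ∎

### 3.4 The limit of a long period

**Proposition 4.** *The limit $\Phi(a)=\lim_{L\to\infty}\Phi_L(a)$ exists and is real. It satisfies $\Phi(a)\ge\exp(-a^\top S_Ta/2)$, where*

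$$
\dot S_t=F(S_t-\Sigma_K)+(S_t-\Sigma_K)F^\top+\frac K{s^2}S_t^{xx}\,\Sigma_Ke_xe_x^\top\Sigma_K,\qquad t\ge2, \tag{18}
$$

*and the initial covariance $S_2$ depends on neither $s$ nor $T$.*

*Proof.* In (15), write $q-q'=2\pi j/L$. Then $(q+q')L/2\pi$ runs through the integers with the parity of $j$. Poisson summation gives

$$
\mathfrak m_L=\Gamma\sum_{j\in\mathbb Z}\frac\pi L\,\mathsf n_{1/(4s^2)}\Big(\frac{\pi j}L\Big)\delta_{\pi j/L}(d\Delta)\sum_{l\in\mathbb Z}(-1)^{jl}\,\mathsf n_{s^2}\Big(\theta-\frac{lL}2\Big)d\theta .
$$

The total variation is bounded as $L\to\infty$, and $\Gamma_L\to\Gamma$. We may therefore take limits in (16) for fixed $n$ and fixed times.

For a mark before time 2, the integrand does not depend on $\theta$. The $\Delta$-marginal of $\mathfrak m_L$ is positive and converges weakly to $\Gamma\mathsf n_{1/(4s^2)}$.

For later marks, split $\mathfrak m_L$ according to the parity of $l$. The even part is positive and converges weakly to $\Gamma\,\mathsf n_{s^2}\otimes\mathsf n_{1/(4s^2)}$. The total variation of the odd part concentrates within distance $O(1)$ of $\theta=\pm L/2$. At the first mark drawn from the odd part, the preceding value of $\zeta$ is tight. Hence $|r_i|/L\to1/2$, and $\Psi$ removes this contribution. When all later marks come from the even part, with probability tending to one $\Psi=1$ and $r_i=\theta_i-\zeta^x$.

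Thus $\Phi(a)=\mathbf E\,e^{ia\cdot\zeta_T}$ for a true stochastic process. Its marks arrive at Poisson rate $\Gamma$, with independent $\theta_i\sim\mathsf n_{s^2}$ and $\Delta_i\sim\mathsf n_{1/(4s^2)}$. Its jumps are

$$
\zeta\mapsto\zeta+e_p\Delta_i+h(\theta_i-\zeta^x).
$$

Given the arrival times, $\zeta_T$ is centered Gaussian. Jensen's inequality gives the lower bound with $S_t=\mathbf E\,\zeta_t\zeta_t^\top$.

The kicks have variance $\Gamma/(4s^2)=K/4$ per unit time, so $S_2$ is independent of $s$ and $T$. Using $\Gamma h=K\Sigma_Ke_x$, we obtain

$$
\dot S=FS+SF^\top+Q_K+\Sigma_KC_K\Sigma_K+\frac K{s^2}S^{xx}\Sigma_Ke_xe_x^\top\Sigma_K .
$$

The Riccati equation for $\Sigma_K$ reads $F\Sigma_K+\Sigma_KF^\top+Q_K+\Sigma_KC_K\Sigma_K=0$. Subtracting it gives (18). ∎

## 4. Steady-state regulation

### 4.1 Purity beyond the efficiency limit

The first result says that the corrugated trap performs, up to any prescribed error, at least as well as a harmonic trap with an extra ideal detector.

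**Proposition 5.** *Fix $\omega,k_x,k_p>0$ and $\eta_x,\eta_p\in(0,1]$. Let $K,\delta>0$, and let $S$ be the covariance of a Gaussian state. There are $V$ and $f$ of the form (9), and an estimate $\hat z_t$ computed from a fixed-length window of the past record, such that for every initial state*

$$
\liminf_{t\to\infty}\mathbb E\,\mathrm{tr}(\rho_t\,\rho[\hat z_t,S])\ge\det(S+\Sigma_K)^{-1/2}-\delta .
$$

*Proof.* As $s\to\infty$, the solution of (18) at time $T$ tends to

$$
\Sigma_K+e^{F(T-2)}(S_2-\Sigma_K)e^{F^\top(T-2)}.
$$

Since $F$ is Hurwitz, we can choose $T$ and then $s$ so that

$$
\det(S+S_T)^{-1/2}>\det(S+\Sigma_K)^{-1/2}-\delta/2 .
$$

Overlaps of states are nonnegative and $0\le\Psi\le1$. Hence (5) gives

$$
\mathbb E\,\mathrm{tr}(\rho_T\,\rho[\hat z_T,S])\ge\frac1{2\pi}\int\Phi_{R,L}(a)\,e^{-a^\top Sa/2}\,da .
$$

Let $R\to\infty$ and then $L\to\infty$. By Propositions 3 and 4 and dominated convergence, the limit of the right side is at least $\det(S+S_T)^{-1/2}$. Proposition 3 holds along every sequence of confined states. We can therefore fix $L$ and $R$ so that the required bound holds at time $T$ for all $R$-confined initial states.

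Now apply the estimator on $[t-T,t]$. The dynamics are time-invariant and Markovian, and the expected overlap is linear in the state at time $t-T$. That state may thus be replaced by $\bar\rho_{t-T}$, which is $R$-confined for large $t$ by Proposition 1. ∎

**Proposition 6.** *Fix $\omega,k_x,k_p>0$ and $\eta_x,\eta_p\in(0,1]$, and define $p_*$ by (1). For every $\delta>0$ there are a periodic trigonometric polynomial $V$ and a constant gain $f$ such that, for every initial state,*

$$
\liminf_{t\to\infty}\mathbb E\,\mathrm{tr}\,\rho_t^2\ge p_*-\delta .
$$

*Moreover, $p_*\ge\eta_p^{1/4}$ and $1-p_*^2\le(1-\eta_p)u$. In particular, for any positive efficiencies, the supremum of the long-run mean purity over strengths, potentials and gains is one.*

*Proof.* Take $S=\Sigma_K$ in Proposition 5. Since $\det(2\Sigma_K)^{-1/2}=p_K$, inequality (6) shows that every mean purity below $p_K$ can be sustained.

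The value $p_K$ is given by (4) with $k_x$ replaced by $k_x+K$ and $\eta_xk_x$ by $\eta_xk_x+K$. As $K\to\infty$, the effective position efficiency tends to one. With $u=k_p/2$,

$$
\varrho^2\to\frac{1+\eta_pu^2}{\eta_p^2u^2}.
$$

Hence $p_K\to p_*$. The two bounds on $p_*$ follow from $\sqrt{1+\eta_pu^2}\ge\sqrt{\eta_p}\,u$ and $\sqrt{1+\eta_pu^2}\ge1$, respectively. ∎

For example, let $\eta_x=\eta_p=0.1$. A harmonic trap gives purity $0.316$ at all strengths. By contrast, $p_*>0.562$ at all strengths, and $p_*>0.995$ when $u=0.01$.

The purified state can also be made close to a known coherent state. If $k_x,k_p\to0$ and then $K\to0$, the matrix $\Sigma_K$ tends to the ground-state covariance $\mathrm{diag}(1/(2\omega),\omega/2)$. Choose this covariance as $S$ in Proposition 5. At any sufficiently late time, removing the lattice and displacing by $-\hat z_t$ then prepares the oscillator's ground state with fidelity as close to one as desired.

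### 4.2 Neither ingredient suffices alone

Without feedback, the oscillator heats until it no longer feels the lattice. The next result makes this precise. For $V=0$ it reflects the familiar forgetting of non-Gaussian initial data (see, e.g., [11]), which we need uniformly in the initial state.

**Proposition 7.** *Suppose that $V=0$ and $f$ is arbitrary, or that $f=0$ and $V$ is any real trigonometric polynomial. Then $\mathbb E\,\mathrm{tr}\,\rho_t^2\to p_\infty$ for every initial state.*

*Proof.* *The harmonic trap.* When $V=0$, feedback only displaces the conditional state, so we may take $f=0$. We show that the convergence is uniform in $\rho_0$.

Apply steps iii) and iv) to $Y$, with $K=0$ and no clicks. The classical error is independent of $z_0$, centered and Gaussian, and its covariance tends to $\Sigma_\infty$. Equations (5) and (6) give the lower bound $p_\infty-o(1)$.

The upper bound is trivial if both detectors are ideal, so suppose that they are not. Kalman filtering from a known initial point gives

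$$
\mathcal W_{\rho_T}(z)\propto\int\mathcal W_{\rho_0}(z_0)\;\mathsf n_{\Sigma^0_T}(z-\mu-\Xi_Tz_0)\;e^{\,\beta\cdot z_0-z_0^\top J_Tz_0/2}\,dz_0, \tag{19}
$$

where only $\mu$ and $\beta$ depend on the record. By standard Riccati theory [12], $\Sigma_T^0\to\Sigma_\infty$, $\Xi_T\to0$, and $J_T$ tends to the positive solution of

$$
A^\top J+JA-JQJ+C=0 .
$$

The calculation that gave (3) now gives

$$
\det J=4\,\frac{\eta_xk_xJ^{pp}+\eta_pk_pJ^{xx}}{k_xJ^{pp}+k_pJ^{xx}}<4 .
$$

At some fixed time $T_0$, the kernel in (19) is therefore a Gaussian in $z_0$ whose covariance has determinant greater than $1/4$. It is a positive multiple of the Wigner function of a state. Overlaps of states are nonnegative, so $\mathcal W_{\rho_{T_0}}\ge0$.

Restarting (19) at $T_0$ expresses $\mathcal W_{\rho_{T_0+T}}$ as a mixture of Gaussians with covariance $\Sigma_T^0$. By convexity, its purity is at most $(4\det\Sigma_T^0)^{-1/2}$, which tends to $p_\infty$.

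*The lattice is a compact perturbation.* Let $f=0$ and fix $T$. Use the unitary dilation [13] of the measurement, with the detector fields initially in the vacuum $\Omega$. Write $U$ and $U^0$ for the evolutions up to time $T$ with and without $V$. Then $U=U^0(I+\sum_{n\ge1}\mathcal D_n)$, where

$$
\mathcal D_n=(-i)^n\int_{0<\tau_1<\dots<\tau_n<T}V(X_{\tau_n})\cdots V(X_{\tau_1})\,d\tau .
$$

Each $X_\tau$ equals $(e^{A^\top\tau}e_x)\cdot Z$ plus a field operator.

It follows that $\langle\Omega|\mathcal D_n^\dagger\mathcal D_n|\Omega\rangle$ is a finite sum of integrals, over $2n$ time variables, of a bounded scalar times $e^{ib(\tau)\cdot Z}$. Here

$$
b(\tau)=\sum_{j=1}^{2n}\xi_je^{A^\top\tau_j}e_x,\qquad\xi_j\ne0 .
$$

The derivatives of $b$ in $\tau_1$ and $\tau_2$ are linearly independent unless $\omega(\tau_1-\tau_2)\in\pi\mathbb Z$. Each integral is thus of the form $\int\phi(b)e^{ib\cdot Z}db$ with $\phi\in L^1$. Such an operator is compact, being a norm limit of Hilbert–Schmidt operators. The Dyson series converges in norm, so

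$$
\mathcal C=\langle\Omega|(U-U^0)^\dagger(U-U^0)|\Omega\rangle
$$

is compact as well.

From an initial state $\rho$, the two joint states of record and oscillator differ in trace norm by at most $2\sqrt{\mathrm{tr}(\rho\,\mathcal C)}$. The map $\sigma\mapsto\mathrm{tr}\,\sigma^2/\mathrm{tr}\,\sigma$ is 1-Lipschitz in trace norm on positive operators. The two mean purities therefore differ by at most the same amount.

*Heating.* Put $y(t)=\int|\chi_{\bar\rho_t}|^2da$. The Hamiltonian preserves this norm, so the energy identity is

$$
\dot y=-\int a^\top Qa\,|\chi_{\bar\rho_t}(a)|^2da .
$$

We use Nash's argument [14]. Splitting the integral defining $y$ at $|a|^2=y/2\pi$ and using $|\chi|\le1$ gives

$$
\int|a|^2|\chi_{\bar\rho_t}|^2da\ge\frac{y^2}{4\pi}.
$$

Hence $y\to0$. Thus $\bar\rho_t\to0$ in Hilbert–Schmidt norm, and $\mathrm{tr}(\bar\rho_t\mathcal C)\to0$.

Condition at time $t$ and apply Jensen's inequality. The mean purity at time $t+T$ differs by at most $2\sqrt{\mathrm{tr}(\bar\rho_t\mathcal C)}$ from the value obtained by removing $V$ at time $t$. Letting $t\to\infty$ and then $T\to\infty$, the uniform harmonic result completes the proof. ∎

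## 5. CONCLUSIONS

The efficiency ceiling of [3] survives linear feedback, and it survives any trigonometric-polynomial corrugation of the trap, but it does not survive the two together. With both, an inefficient momentum detector can read out an effectively ideal position measurement. Weak monitoring then sustains conditional states that are arbitrarily close to pure.

The result concerns the conditional state. During operation the oscillator receives large kicks, so we make no claim about its mean energy. The proof gives no practical estimate of the wavenumber or gain required. We have also not shown that $p_*$ is optimal at a fixed momentum strength. It remains open whether a static potential with linear feedback can sustain purity above $\sqrt{\eta_x}$ when only position is monitored.

## References

[1] A. C. Doherty and K. Jacobs, "Feedback control of quantum systems using continuous state estimation," *Phys. Rev. A* 60, 2700 (1999).

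[2] H. M. Wiseman and G. J. Milburn, *Quantum Measurement and Control*, Cambridge University Press, 2010.

[3] R. Sabbagh, O. Movilla Miangolarra, and T. T. Georgiou, "Regulation of a continuously monitored quantum harmonic oscillator with inefficient detectors," arXiv:2503.15694 (2025).

[4] T. Karmakar, P. Lewalle, and A. N. Jordan, "Stochastic path-integral analysis of the continuously monitored quantum harmonic oscillator," *PRX Quantum* 3, 010327 (2022).

[5] R. Sabbagh, O. Movilla Miangolarra, A. N. Jordan, and T. T. Georgiou, "Measurement-angle control of a continuously monitored quantum oscillator: purification limits and optimal protocols," arXiv:2611.00410 (2026).

[6] U. Leonhardt and H. Paul, "High-accuracy optical homodyne detection with low-efficiency detectors: 'Preamplification' from antisqueezing," *Phys. Rev. Lett.* 72, 4086 (1994).

[7] A. G. Kofman and G. Kurizki, "Acceleration of quantum decay processes by frequent observations," *Nature* 405, 546 (2000).

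[8] D. J. Bedingham and J. J. Halliwell, "Suppression of quantum-mechanical reflection by environmental decoherence," arXiv:1306.3377 (2013).

[9] J. Liu, Z. Wang, F. Li, and D. Ma, "Record loss sets a rare-trajectory limit on quantum purification," arXiv:2607.09118 (2026).

[10] E. B. Davies, "Markovian master equations," *Commun. Math. Phys.* 39, 91 (1974).

[11] D. Barberena and M. P. A. Fisher, "Postselection in lattice bosons undergoing continuous measurements," arXiv:2411.14582 (2024).

[12] H. Kwakernaak and R. Sivan, *Linear Optimal Control Systems*, Wiley, 1972.

[13] R. L. Hudson and K. R. Parthasarathy, "Quantum Ito's formula and stochastic evolutions," *Commun. Math. Phys.* 93, 301 (1984).

[14] J. Nash, "Continuity of solutions of parabolic and elliptic equations," *Amer. J. Math.* 80, 931 (1958).
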